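# A Sharp Threshold for the Per-Record Generalized Leakage Capacity in Quantitative Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zarrabian and Sadeghi extended quantitative information flow (QIF) to adversaries that use Kolmogorov–Nagumo means. Power means give a leakage capacity with two parameters $\alpha>1$ and $\beta\ge1$. We ask how much such an adversary learns *per record* when one mechanism is applied to every record of a large database. This capacity had been identified with maximal $(\alpha,\beta)$-leakage, which is additive, but the identification fails for every $\beta>1$. For $\beta=\infty$, we determine the per-record rate of every channel. For $1<\beta<\infty$, we find a sharp threshold. When the rate is at most a fraction $\max\{0,1-\alpha/\beta\}$ of the record length $\log|\mathcal X|$, it is given by a single-letter formula that balances a Rényi entropy against a Rényi divergence. For every larger fraction, the formula can be wrong by an arbitrary amount, and the rate encodes the Shannon capacity of graphs. In particular, approximating the rate is at least as hard as approximating Shannon capacity, even for collision probability with ordinary averaging.

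## I. Introduction

Quantitative information flow models a system as a channel $C$ from a secret $X$ to an output $Y$. Leakage compares the vulnerability of $X$ before and after $Y$ is seen [2], [3], and capacity is its worst case over priors. Information theory has developed a parallel family of measures in which the adversary guesses an arbitrary randomized function $U$ of the secret. These are maximal leakage [4], maximal $\alpha$-leakage [5], and maximal $(\alpha,\beta)$-leakage [6]. The last includes local differential privacy (LDP) and Rényi LDP. In QIF, LDP arises as a max-case capacity over all gain functions [7].

Zarrabian and Sadeghi [1] connected the two approaches by allowing one generalized mean over secrets and another over outputs. With power means, their leakage is an exponential average of the drop in the Rényi entropy of $X$. The associated two-parameter conditional entropy is studied in [8], [9], and the framework is developed further in [10], [11].

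### A. Motivation for This Paper

A local mechanism is normally applied to many records, which may be correlated. The secret is then the database, and the channel is $C^{\otimes n}$. This suggests the following question:

*What is the smallest $R$ such that, for every $n$ and every prior on $n$ records, the generalized leakage is at most $nR$?*

If $U$ were redundant, as stated in [1], additivity [6] would make $R$ equal to maximal $(\alpha,\beta)$-leakage. This is correct for $\beta=1$. For $\beta>1$, however, $U$ supplies prior entropy that the secret may not have. A database has some entropy of its own to supply, but using it changes the distribution of the outputs. To our knowledge, this trade-off has not been studied. The available bounds on $R$ are the one-record capacity from below, and maximal $(\alpha,\beta)$-leakage and $\log|\mathcal X|$ from above.

### B. Contributions and Organization of Results

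1. Section III shows that, for $1<\beta<\infty$, the generalized capacity of every channel that leaks at all is strictly below its maximal $(\alpha,\beta)$-leakage.
2. Section IV defines the rate and determines it for all channels when $\beta=\infty$ (Theorem 1).
3. Section V gives a single-letter formula for finite $\beta$, valid up to the threshold $\max\{0,1-\alpha/\beta\}\log|\mathcal X|$ (Theorem 2). It also gives conditions under which a database can or cannot replace $U$.
4. Section VI constructs channels just above the threshold whose rates encode the Shannon capacity of any given graph (Theorem 3). It follows that the threshold is sharp. Section VII concludes, and the longer proofs are in the appendices.

## II. Background

Alphabets are finite, $|\mathcal X|\ge2$, and logarithms are natural. A channel $C$ has rows $C_x$ and columns $C^y$, and no column is zero. It is *positive* if all its entries are. A prior $\pi$ induces the output distribution $p=\pi C$ and the posteriors $\delta^y$. Vectors are non-negative, and $v\circ C^y$ denotes the entrywise product. Throughout,
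$$1<\alpha\le\infty,\qquad a=1-1/\alpha .$$

### A. Definitions and Results from Generalized QIF

For the gain $g(w,x)=w_x$ and the mean generated by $f(z)=z^a$, the generalized vulnerability is $e^{-H_\alpha(\pi)}=\|\pi\|_\alpha^{1/a}$, where $H_\alpha$ is Rényi entropy [1]. Averaging over outputs with $h(z)=z^{a\beta}$ gives the following measure.

**Definition 1 (Generalized leakage and capacity [1]).** For $1\le\beta<\infty$,
$$\mathcal L(\pi,C)=\frac1{a\beta}\log\sum_y p(y)\,e^{a\beta\,(H_\alpha(\pi)-H_\alpha(\delta^y))}.$$
For $\beta=\infty$, $\mathcal L(\pi,C)$ is the maximum of $H_\alpha(\pi)-H_\alpha(\delta^y)$ over $y$ with $p(y)>0$. The capacity is $K(C)=\sup_\pi\mathcal L(\pi,C)$.

If $\pi$ is proportional to $v$ and $\beta<\infty$, then
$$e^{a\beta\mathcal L(\pi,C)}=\frac{\|v\|_1^{\beta-1}}{\|v\|_\alpha^{\beta}}\sum_y\frac{\|v\circ C^y\|_\alpha^{\beta}}{(vC)_y^{\beta-1}}. \tag{1}$$
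Terms with a zero numerator are omitted from all such sums. Since $\|v\circ C^y\|_\alpha\le(vC)_y$, the expression is continuous in $\pi$. In [1], $h$ must be convex or equal to $f$. Our results do not need this restriction.

For $\beta<\infty$, maximal $(\alpha,\beta)$-leakage is given by [6, Thm. 1]
$$M(C)=\frac1{a\beta}\log\max_{x'}\max_{\|v\|_\alpha=1}\sum_y\frac{\|v\circ C^y\|_\alpha^\beta}{C_{x',y}^{\beta-1}}. \tag{2}$$

### B. Tools from Information Theory

We write $H$, $D$ and $D_\gamma$ for Shannon entropy, relative entropy and Rényi divergence. We use three standard facts.

- **Gibbs principle.** For a real function $\varphi$ on a finite set, $\max_P\{H(P)+\mathbb E_P\varphi\}=\log\sum_xe^{\varphi(x)}$.
- **Method of types [12, Ch. 2].** There are $e^{nH(P)+o(n)}$ strings of type $P$, and their total probability under $\pi^{\otimes n}$ is $e^{-nD(P\|\pi)+o(n)}$. A nonempty conditional type class has size $e^{nH(X|Y)+o(n)}$.
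- **Minimax theorem [13].** If a continuous function is concave in a variable ranging over a convex set, and convex in a variable ranging over a compact interval, then its sup-min equals its min-sup.

The Shannon capacity of a graph $G$ is $\Theta(G)=\sup_\ell\operatorname{ind}(G^{\boxtimes\ell})^{1/\ell}$, where $\operatorname{ind}$ is the independence number and $\boxtimes$ is the strong product [14]. No fixed number of terms of this sequence approximates $\Theta$ for all graphs [15].

## III. A Critical Review of the Role of $U$

It is stated in [1, Thm. 3 and Prop. 3] that $K=M$. For $\beta=1$ this follows from (1) and (2). For $\beta>1$ it cannot hold in general, because $K(C)\le\log|\mathcal X|$, whereas $M(C)=\infty$ if $C$ has a zero entry. In fact it holds only trivially.

**Proposition 1.** *If $1<\beta<\infty$ and $C$ has two different rows, then $K(C)<M(C)$.*

*Proof.* We may assume that $C$ is positive. Let $\pi$ attain $K(C)$, and put $v=\pi/\|\pi\|_\alpha$. By convexity of $z^{1-\beta}$,
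$$e^{a\beta K(C)}=\sum_y\frac{\|v\circ C^y\|_\alpha^\beta}{(\pi C)_y^{\beta-1}}\le\sum_{x'}\pi_{x'}\sum_y\frac{\|v\circ C^y\|_\alpha^\beta}{C_{x',y}^{\beta-1}}\le e^{a\beta M(C)}.$$
The first inequality is strict unless all rows in the support of $\pi$ coincide. In that case $K(C)=0$, while point masses $v$ in (2) give $a\beta M(C)\ge(\beta-1)\max_{x,x'}D_\beta(C_x\|C_{x'})>0$. ∎

## IV. The Leakage Rate and the Max-Case Adversary

Leakage is additive over product priors, so $K(C^{\otimes n})$ is superadditive in $n$. Fekete's lemma justifies the next definition.

**Definition 2 (Leakage rate).**
$$R(C)=\lim_{n\to\infty}\frac1nK(C^{\otimes n})=\sup_n\frac1nK(C^{\otimes n}).$$

Independent records leak at most $K(C)$ each, so any excess of $R$ over $K$ comes from correlation. Our lower bounds use priors made of a wide flat part, which supplies entropy, and a spike, which the output can expose. The flat part plays the role that splitting a secret into many values of $U$ plays in [4], [6].

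**Lemma 1.** *Let $\|w\|_\alpha=1$, let $S$ be a nonempty set of inputs, and let $q$ be the output distribution for a uniform input on $S$. Then*
$$e^{a\beta K(C)}\ge2^{-\beta}\sum_y\frac{\|w\circ C^y\|_\alpha^\beta}{\big(|S|^{-a}(wC)_y+q(y)\big)^{\beta-1}}\qquad(\beta<\infty),$$
*and, for every $y$ with $(wC)_y>0$,*
$$e^{aK(C)}\ge\frac12\cdot\frac{\|w\circ C^y\|_\alpha}{|S|^{-a}(wC)_y+q(y)}\qquad(\beta=\infty).$$

*Proof.* Take the prior proportional to $v=w+|S|^{-1/\alpha}\mathbf 1_S$. Then $\|v\|_\alpha\le2$ and $\|v\|_1\ge|S|^a$. Also $\|v\circ C^y\|_\alpha\ge\|w\circ C^y\|_\alpha$ and $(vC)_y=(wC)_y+|S|^aq(y)$. Substitute these in (1), or in $\|\delta^y\|_\alpha/\|\pi\|_\alpha$ when $\beta=\infty$. ∎

**Theorem 1 (Max-case rate).** *Let $\beta=\infty$ and $\bar C_y=\max_xC_{x,y}$. If $C$ is positive, then*
$$R(C)=\inf_{r\ge0}\ \frac1{1+ar}\log\max_y\sum_x\Big(\frac{\bar C_y}{C_{x,y}}\Big)^{r}. \tag{3}$$
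*Otherwise, $R(C)=\log|\mathcal X|$.*

*Proof.* Suppose that $C_{x_0,y}=0<C_{x_1,y}$. Apply Lemma 1 to $C^{\otimes n}$ with the point mass at $(x_1,\dots,x_1)$, the set $S=\{x_0\}\times\mathcal X^{n-1}$, and the output $(y,\dots,y)$. Here $q$ vanishes, so $R(C)\ge\log|\mathcal X|$. The reverse inequality always holds.

Now let $C$ be positive, and put $d(x,y)=\log(\bar C_y/C_{x,y})$. The drop $\Delta=H_\alpha(\pi)-H_\alpha(\delta^y)$ satisfies $\Delta\le H(\pi)$. By Jensen's inequality, it also satisfies
$$a\Delta\le\log\frac{\bar C_y}{p(y)}\le\mathbb E_\pi d(X,y).$$
Hence $(1+ar)\Delta\le\log\sum_xe^{rd(x,y)}$ by the Gibbs principle. The maximum of this sum over $y$ is multiplicative under tensor products. This proves the upper bound in (3).

For the lower bound, let $P$ be a rational distribution on $\mathcal X\times\mathcal Y$. Fix an output string of type $P_Y$, and let $S$ consist of the inputs having joint type $P$ with it. Let $w$ be the point mass at an input that maximizes the likelihood of this output. Lemma 1 gives
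$$e^{aK(C^{\otimes n})}\ge\tfrac12\big(|S|^{-a}+e^{-n\mathbb E_Pd}\big)^{-1}.$$
Thus $R(C)\ge\min\{H_P(X|Y),\mathbb E_Pd/a\}$, and by continuity this holds for every $P$. Conditional entropy is concave, so the minimax theorem gives
$$R(C)\ge\min_{0\le\lambda\le1}\max_P\Big\{(1-\lambda)H_P(X|Y)+\frac\lambda a\,\mathbb E_Pd\Big\}.$$
For $\lambda=ar/(1+ar)$, the Gibbs principle evaluates the inner maximum as the expression in (3). The endpoint $\lambda=1$ is the limit $r\to\infty$. ∎

**Remark 1.** Consider binary randomized response with LDP parameter $\varepsilon$, and let $\alpha=\beta=\infty$. For one record the uniform prior is optimal, and
$$K=\log\frac2{1+e^{-\varepsilon}},\qquad R=\inf_{r\ge0}\frac{\log(1+e^{r\varepsilon})}{1+r}.$$
At $\varepsilon=\log3\approx1.099$, these are $K\approx0.405$ and $R\approx0.669$. The rate equals the whole record length $\log2$ exactly when $\varepsilon\ge\log4$.

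## V. A Single-Letter Formula Below the Threshold

From now on, $1<\beta<\infty$. For $0\le s\le\beta-1$, put
$$t=a(\beta-1-s),\qquad\gamma=\frac s{s+t}\in[0,1].$$

**Definition 3.** With the supremum taken over inputs $x$ and full-support priors $\pi$, let
$$\Psi(s)=\sup_{x,\pi}\big\{tH_\gamma(\pi)+sD_{1+s}(C_x\|\pi C)\big\},\qquad F(C)=\frac1{a\beta}\min_{0\le s\le\beta-1}\Psi(s).$$

Appendix A shows that $\Psi$ is a supremum of affine functions of $s$, so the minimum is attained.

**Theorem 2 (Single-letter rate).** *Let $\theta^*=\max\{0,1-\alpha/\beta\}$. Every channel satisfies $R(C)\ge F(C)$. If either $R(C)$ or $F(C)$ is at most $\theta^*\log|\mathcal X|$, then*
$$R(C)=F(C).$$

The upper bound rests on the following lemma. Its tensorization step adapts the Minkowski argument used in reverse hypercontractivity [16], [17].

**Lemma 2.** *For $0<s\le\beta-1$, we have $a\beta R(C)\le\log\kappa_s(C)$, where*
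$$\kappa_s(C)=\sup_{u>0,\ v\ne0}\ \frac{\|u\|_\gamma^{s}}{\|v\|_\alpha^{1+s}}\sum_y\frac{\|v\circ C^y\|_\alpha^{1+s}}{(uC)_y^{s}}.$$

*Proof.* By continuity, it suffices to consider full-support priors $\pi$. Since $\|\pi\circ C^y\|_\alpha\le(\pi C)_y$, replacing $\beta$ by $1+s$ inside the sum in (1) can only increase that sum. Moreover,
$$\|\pi\|_\alpha^{-(\beta-1-s)}=e^{tH_\alpha(\pi)}\le e^{tH_\gamma(\pi)}=\|\pi\|_\gamma^s .$$
Taking $u=v=\pi$ therefore gives $e^{a\beta K(C)}\le\kappa_s(C)$.

It remains to prove $\kappa_s(A\otimes B)\le\kappa_s(A)\kappa_s(B)$. Given $u$ and $v$ on pairs $(x_1,x_2)$, fix an output $y_1$ of $A$ and put
$$u'(x_2)=\sum_{x_1}u(x_1,x_2)A_{x_1,y_1},\qquad v'(x_2)=\|v(\cdot,x_2)\circ A^{y_1}\|_\alpha .$$
The sum over $y_2$ is at most $\kappa_s(B)\|v'\|_\alpha^{1+s}\|u'\|_\gamma^{-s}$.

Let $\bar u(x_1)=\|u(x_1,\cdot)\|_\gamma$ and $\bar v(x_1)=\|v(x_1,\cdot)\|_\alpha$. Then $\|v'\|_\alpha=\|\bar v\circ A^{y_1}\|_\alpha$. Since $\gamma\le1$, the reverse Minkowski inequality gives $\|u'\|_\gamma\ge(\bar uA)_{y_1}$. Summing over $y_1$ completes the proof, because $\|\bar u\|_\gamma=\|u\|_\gamma$ and $\|\bar v\|_\alpha=\|v\|_\alpha$. ∎

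*Proof of Theorem 2.* Appendix A proves $R\ge F$. We may therefore assume $F(C)\le\theta^*\log|\mathcal X|$. Let $s$ minimize $\Psi$. The uniform prior shows that $\Psi(s)\ge t\log|\mathcal X|$, so $\beta-1-s\le\beta\theta^*$.

If $\theta^*=0$, then $s=\beta-1$ and $\Psi(s)=0$. All rows of $C$ then coincide, and $R(C)=0$.

Otherwise $1+s\ge\alpha$. For $\|v\|_\alpha=1$, the sum defining $\kappa_s$ is then convex in the distribution $(v_x^\alpha)_x$, so a point mass maximizes it. Hence $\log\kappa_s(C)=\Psi(s)$, and Lemma 2 gives $R(C)\le F(C)$. ∎

**Remark 2.** An $\varepsilon$-LDP channel has $a\beta F\le\Psi(\beta-1)\le(\beta-1)\varepsilon$. Theorem 2 therefore determines the rate of every such channel with $\varepsilon\le a\theta^*\log|\mathcal X|$.

We can now compare a database with the auxiliary variable $U$. Let $C^{(k)}$ repeat each row of $C$ exactly $k$ times. This models a record with an additional $k$-valued field that is never released.

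**Proposition 2.** *Every channel satisfies $R(C)\le M(C)$. Moreover:*

1. *If the rows of $C$ are pairwise distinct, then $R(C)<M(C)$.*
2. *If $C$ is $\varepsilon$-LDP and $k\ge|\mathcal X|e^{\varepsilon/a}$, then $R(C^{(k)})=M(C^{(k)})=M(C)$.*

The proof is in Appendix B. Thus a field of bounded size replaces $U$ in the limit. By Proposition 1, it never does so for finitely many records, unless nothing leaks.

## VI. Shannon Capacity of Graphs Above the Threshold

The threshold has a simple explanation. Dividing the spike among $j$ inputs that are exposed by different outputs multiplies its contribution to $\kappa_s$ by roughly $j^{1-(1+s)/\alpha}$. Once $1+s<\alpha$, the worst prior favors many spikes that cannot be confused with each other, and finding them is a packing problem. The construction below makes this precise. A classical precedent is the link between the multi-letter expurgated bound and zero-error capacity [18].

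**Definition 4 (Graph channel).** Fix $1\le b<\min\{\alpha,\beta\}$, a graph $G$ on $[m]$, and positive integers $\lambda$, $N$ and $k>mN$. Let $\mathcal Z=[m]\times[N]$. The inputs are the elements of $\mathcal Z$ together with $k-mN$ *idle* symbols. The outputs are $\mathcal Z\cup\{\perp\}$. Put
$$\Gamma_{(u,i),(u',i')}=\begin{cases}1,&(u,i)=(u',i'),\\ \lambda/N,&u\text{ is adjacent to }u',\\0,&\text{otherwise,}\end{cases}$$
and $\Gamma_{x,y}=0$ for idle $x$. Let $\tau=1/(4+2m\lambda)$ and
$$(\zeta,\eta)=(0,\tau)\ \text{ if }b=1,\qquad \zeta=\frac1{mNk^a},\quad\eta=\tau\zeta^{b-1}\ \text{ if }b>1.$$
The channel has entries $C_{x,y}=\eta(\Gamma_{x,y}+\zeta)$ for $y\in\mathcal Z$, and the remaining probability goes to $\perp$.

Each row gives $\mathcal Z$ mass at most $\tau(2+m\lambda)=1/2$, so $C_{x,\perp}\ge1/2$. For $b>1$, the channel is positive.

**Theorem 3 (Rate of the graph channel).** *Let $c=1-b/\alpha$. For every $m$ and $\xi\in(0,1)$ there is a $\lambda$ with the following property. For all sufficiently large $N$, every graph $G$ on $[m]$, and all sufficiently large $k$,*
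$$\Big|\,a\beta R(C)-a(\beta-b)\log k-\log(\tau N^c)-c\log\Theta(G)\,\Big|\le\xi. \tag{4}$$
*If $b=1$, then $\lambda$, $N$ and $k$ can be taken to be fixed polynomials in $\lceil m/\xi\rceil$, depending only on $\alpha$ and $\beta$.*

The proof is in Appendix C. Of the three terms subtracted in (4), only the last depends on the edges of $G$.

**Corollary 1 (The threshold is sharp).** *For every $\theta>\theta^*$, the difference $R(C)-F(C)$ is unbounded over positive channels with $R(C)\le\theta\log|\mathcal X|$.*

*Proof.* Choose $1<b<\min\{\alpha,\beta\}$ with $1-b/\beta<\theta$, and fix $G$, $\xi$ and $\lambda$ as in Theorem 3. By (4), $R(C)/\log k\to1-b/\beta$ as $k\to\infty$. Inequality (7) in Appendix C shows that $a\beta F(C)-a(\beta-b)\log k$ is bounded above independently of $N$ and $k$. Hence $a\beta(R(C)-F(C))\ge c\log N-O(1)$ for large $k$, and $N$ can be arbitrarily large. ∎

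**Corollary 2.** *For fixed $1<\alpha\le\infty$ and $1<\beta<\infty$, approximating $\log\Theta(G)$ within $\xi$ reduces to approximating the rate of one rational channel within a constant multiple of $\xi$. The channel is constructed in time polynomial in $m/\xi$.*

*Proof.* Apply Theorem 3 with $b=1$ and accuracy $c\xi/2$, and solve (4) for $\log\Theta(G)$. ∎

**Remark 3.** For $\alpha=\beta=2$, the function $h$ is linear and
$$\mathcal L(\pi,C)=\log\frac{\sum_yp(y)\|\delta^y\|_2^2}{\|\pi\|_2^2}.$$
This is the ordinary multiplicative leakage of collision probability, so Corollary 2 already applies within classical QIF. In contrast, $M$ is then Rényi LDP of order 2, which is elementary to compute.

**Remark 4.** For $b>1$, the required size of $k$ depends on how fast $\operatorname{ind}(G^{\boxtimes\ell})^{1/\ell}$ converges. We claim an effective reduction only for $b=1$.

## VII. Conclusion

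For $\beta>1$, guessing the secret and guessing a randomized function of it lead to different capacities, and the first has a nontrivial per-record rate. We determined this rate for all channels at $\beta=\infty$, and up to the fraction $\theta^*$ of the record length at finite $\beta$. That fraction cannot be increased, and a formula covering all channels would also determine the Shannon capacity of every graph. Structured mechanisms may still have simple rates above the threshold. We leave these, and the orders $\alpha\le1$, open.

## References

[1] M. A. Zarrabian and P. Sadeghi, "An extension of the adversarial threat model in quantitative information flow," *IEEE CSF*, 2025; arXiv:2409.04108.

[2] G. Smith, "On the foundations of quantitative information flow," *FoSSaCS*, 2009.

[3] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, "Measuring information leakage using generalized gain functions," *IEEE CSF*, 2012.

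[4] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[5] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," *IEEE Trans. Inf. Theory*, 2019.

[6] A. Gilani, G. R. Kurri, O. Kosut, and L. Sankar, "Unifying privacy measures via maximal $(\alpha,\beta)$-leakage (M$\alpha$beL)," *IEEE Trans. Inf. Theory*, 2024; arXiv:2304.07456.

[7] N. Fernandes, A. McIver, and P. Sadeghi, "Explaining $\epsilon$ in local differential privacy through the lens of quantitative information flow," *IEEE CSF*, 2024.

[8] M. Hayashi and V. Y. F. Tan, "Equivocations, exponents, and second-order coding rates under various Rényi information measures," *IEEE Trans. Inf. Theory*, 2017.

[9] S.-B. Li, K. Li, and L. Yu, "Two-parameter Rényi information quantities with applications to privacy amplification and soft covering," arXiv:2511.02297.

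[10] A. Kamatsuka and T. Yoshida, "A generalized leakage interpretation of alpha-mutual information," arXiv:2601.09406.

[11] A. Kamatsuka and T. Yoshida, "Kolmogorov–Nagumo mean frameworks for conditional entropy," arXiv:2605.07624.

[12] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[13] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[14] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[15] N. Alon and E. Lubetzky, "The Shannon capacity of a graph and the independence numbers of its powers," *IEEE Trans. Inf. Theory*, 2006.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[17] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.

[18] I. Korn, "On the lower bound of zero-error capacity," *IEEE Trans. Inf. Theory*, 1968.

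[19] L. Yu, "Strong Brascamp–Lieb inequalities," arXiv preprint, 2021.

[20] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

## Appendix A: Proof of the Lower Bound in Theorem 2

We use type classes with time sharing, as in proofs of sharpness for hypercontractive inequalities (see, for example, [19]).

A *profile* $\omega=(x,\pi,P,Q)$ consists of an input $x$, a full-support prior $\pi$, a rational distribution $P$ on $\mathcal X$, and a rational distribution $Q$ on the support of $C_x$. Put
$$B(\omega)=\sum_yQ_y\log\frac{C_{x,y}}{(\pi C)_y}-D(P\|\pi),\qquad \phi_s(\omega)=-D(Q\|C_x)+tH(P)+sB(\omega).$$
The function $\phi_s(\omega)$ is affine in $s$. The Gibbs principle gives
$$\sup_P\{tH(P)-sD(P\|\pi)\}=(s+t)\log\sum_{x'}\pi_{x'}^\gamma=tH_\gamma(\pi),$$
$$\sup_Q\Big\{-D(Q\|C_x)+s\sum_yQ_y\log\frac{C_{x,y}}{(\pi C)_y}\Big\}=sD_{1+s}(C_x\|\pi C).$$
Hence $\Psi(s)=\sup_\omega\phi_s(\omega)$.

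Take finitely many profiles $\omega_i$ with rational weights summing to one, and denote weighted averages by a bar. For $n$ divisible by the relevant denominators, split the coordinates into blocks in these proportions. Define the following blockwise:

- $\mathbf x$ is the input string equal to $x_i$ on block $i$.
- $S$ is the set of input strings of type $P_i$ on each block $i$.
- $T$ is the set of output strings of type $Q_i$ on each block $i$.
- $\boldsymbol\pi$ is the product prior with factors $\pi_i$ on block $i$.

Write $\mathbf C=C^{\otimes n}$. Since $\boldsymbol\pi$ is constant on $S$, the distribution $q$ of Lemma 1 satisfies $q(\mathbf y)\le(\boldsymbol\pi\mathbf C)_{\mathbf y}/\boldsymbol\pi(S)$. The method of types gives, uniformly for $\mathbf y\in T$,
$$|S|=e^{n\overline{H(P)}+o(n)},\qquad\mathbf C_{\mathbf x}(T)=e^{-n\overline{D(Q\|C_x)}+o(n)},\qquad\frac{q(\mathbf y)}{\mathbf C_{\mathbf x,\mathbf y}}\le e^{-n\bar B+o(n)}.$$
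Lemma 1, with $w$ the point mass at $\mathbf x$, yields
$$e^{a\beta K(\mathbf C)}\ge2^{-\beta}\sum_{\mathbf y\in T}\mathbf C_{\mathbf x,\mathbf y}\Big(|S|^{-a}+\frac{q(\mathbf y)}{\mathbf C_{\mathbf x,\mathbf y}}\Big)^{1-\beta}.$$
Consequently,
$$a\beta R(C)\ge-\overline{D(Q\|C_x)}+(\beta-1)\min\{a\overline{H(P)},\bar B\}=\min\{\bar\phi_0,\bar\phi_{\beta-1}\}=\min_s\bar\phi_s .$$
By continuity, this also holds for real weights. Apply the minimax theorem to the convex hull of the points $(\phi_0(\omega),\phi_{\beta-1}(\omega))\in\mathbb R^2$ and the interval $[0,\beta-1]$. It gives $a\beta R(C)\ge\min_s\sup_\omega\phi_s(\omega)=a\beta F(C)$. ∎

## Appendix B: Proof of Proposition 2

If $C$ has a zero entry, then $M(C)=\infty$ and there is nothing to prove. Let $C$ be positive. On the compact set of pairs $(\pi,v)$ with $\pi$ a prior and $\|v\|_\alpha=1$, define
$$\Phi(s,\pi,v)=(s+t)\log\sum_x\pi_x^\gamma+\log\sum_y(\pi C)_y\Big(\frac{\|v\circ C^y\|_\alpha}{(\pi C)_y}\Big)^{1+s}.$$
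Then $\log\kappa_s(C)=\max_{\pi,v}\Phi(s,\pi,v)$. At $s=\beta-1$ the first term vanishes, and the sum in the second is convex in $\pi$. Thus $\log\kappa_{\beta-1}(C)=a\beta M(C)$, and Lemma 2 gives $R(C)\le M(C)$.

*Part 1.* If the rows are pairwise distinct, strict convexity of $z^{1-\beta}$ forces $\pi$ to be a point mass at every maximizer of $\Phi(\beta-1,\cdot,\cdot)$. At such a maximizer, the first term of $\Phi$ vanishes for all $s>0$. The second term is convex in $s$, equals $0$ at $s=-1$, and equals $a\beta M(C)>0$ at $s=\beta-1$. Hence $\partial_s\Phi>0$ there at $s=\beta-1$.

Both $\Phi$ and $\partial_s\Phi$ are jointly continuous for $s$ near $\beta-1$. By compactness, for such $s$, the derivative is bounded below by a positive constant on a neighborhood of the maximizers. Outside that neighborhood, $\Phi$ stays below $a\beta M(C)$ by a fixed margin. Therefore $\log\kappa_s(C)<a\beta M(C)$ for $s$ slightly below $\beta-1$, and Lemma 2 applies.

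*Part 2.* Repeating rows does not change (2). Let $(x',v)$ attain (2) for $C$. Apply Lemma 1 to $(C^{(k)})^{\otimes n}$, placing $w=v^{\otimes n}$ on the first copies of the inputs. Let $S$ consist of the $k^n$ copies of $(x',\dots,x')$, so that $q(\mathbf y)=\prod_jC_{x',y_j}$.

Since $\|v\|_1\le|\mathcal X|^a$, the mass that $w$ sends to $\mathbf y$ is at most $(|\mathcal X|^ae^\varepsilon)^nq(\mathbf y)\le|S|^aq(\mathbf y)$. The lower bound in Lemma 1 is thus at least $2^{1-2\beta}e^{na\beta M(C)}$. Letting $n\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Write $s=b-1$, $L=k^a$ and $\Theta=\Theta(G)$. We first need a lemma about $\Gamma$, viewed as a symmetric matrix on $\mathcal Z$. Its last step is the weighted form of the Caro–Wei argument [20].

**Lemma 3.** *For $r>0$ and every non-negative vector $w$ on $\mathcal Z^n$,*
$$\sum_{z:\,w_z>0}\Big(\frac{w_z}{(\Gamma^{\otimes n}w)_z}\Big)^r\le\big(N\Theta\,(1+m\lambda^{-r})\big)^n.$$

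*Proof.* Choose independent uniform permutations $\sigma_u$ of $[N]$ for $u\in[m]$. Join $(u,i)$ to $(u',i')$ when $u$ is adjacent to $u'$ and $\sigma_u(i)=\sigma_{u'}(i')$. The resulting graph consists of $N$ disjoint copies of $G$, and its adjacency matrix $A$ satisfies $\mathbb E[I+\lambda A]=\Gamma$.

Take $n$ independent such graphs. Let $\mathcal H$ be their strong product, and let $\tilde\Gamma=\bigotimes_j(I+\lambda A_j)$. Then $\mathbb E\tilde\Gamma=\Gamma^{\otimes n}$. Since negative powers are convex, it suffices to prove the bound for each realization of $\tilde\Gamma$. The graph $\mathcal H$ consists of $N^n$ disjoint copies of $G^{\boxtimes n}$, so $\operatorname{ind}(\mathcal H)\le(N\Theta)^n$.

Let $\mathcal N[z]$ be the closed neighborhood of $z$ in $\mathcal H$. If $z'\in\mathcal N[z]$ differs from $z$ in $d$ coordinates, then $w_{z'}\le\lambda^{-d}(\tilde\Gamma w)_z$. Therefore
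$$\sum_{z'\in\mathcal N[z]}w_{z'}^r\le(1+m\lambda^{-r})^n(\tilde\Gamma w)_z^r .$$
Give each $z$ with $w_z>0$ an independent exponential clock of rate $w_z^r$. The vertices that ring first within their closed neighborhoods form an independent set. Taking its expected size gives
$$\sum_{z:\,w_z>0}\frac{w_z^r}{\sum_{z'\in\mathcal N[z]}w_{z'}^r}\le\operatorname{ind}(\mathcal H).$$
The last two displays prove the lemma. ∎

### Upper bound

*Step 1: rescaling the columns.* Put $\mu_y=\eta\zeta$ for $y\in\mathcal Z$ and $\mu_\perp=1/2$, so that $C_{x,y}\ge\mu_y$. With the convention $0^0=1$, define
$$W_{x,y}=C_{x,y}\,(\tau\mu_y^s)^{-1/b}.$$
For $y\in\mathcal Z$ we have $\tau\mu_y^s=\eta^b$, so $W_{x,y}=\Gamma_{x,y}+\zeta$. Also $W_{x,\perp}^b\le2^s/\tau$.

Let the prior $\pi$ on $n$ records be proportional to $v$, where $\|v\|_\alpha=1$. Then $\|v\|_1\le L^n$ and $(vC^{\otimes n})_{\mathbf y}\ge\|v\|_1\prod_j\mu_{y_j}$. Apply the latter bound to the factor $(vC^{\otimes n})_{\mathbf y}^{s}$ of the denominator in (1). Writing $\mathbf W=W^{\otimes n}$, we obtain
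$$e^{a\beta\mathcal L(\pi,C^{\otimes n})}\le(\tau L^{\beta-b})^n\,\Sigma,\qquad\Sigma=\sum_{\mathbf y}\frac{\|v\circ\mathbf W^{\mathbf y}\|_\alpha^\beta}{(v\mathbf W)_{\mathbf y}^{\beta-b}}. \tag{5}$$

Write $W=I+E$, where $I_{x,y}=1$ if $x=y\in\mathcal Z$ and $I_{x,y}=0$ otherwise. For $y\in\mathcal Z$ we have $0\le E_{x,y}\le2\lambda/N$. Since $b\ge1$,
$$\sum_y\max_xE_{x,y}^b\le\rho:=2^s/\tau+m(2\lambda)^b, \tag{6}$$
and $\rho$ does not depend on $N$ or $k$.

These estimates also give the bound used in Corollary 1. In Definition 3, use $H_\gamma(\pi)\le\log k$, $(\pi C)_y\ge\mu_y$ and $\|W_x\|_b\le1+\rho^{1/b}$. Then
$$a\beta F(C)\le\Psi(s)\le(\beta-b)\log L+\log\tau+b\log(1+\rho^{1/b}). \tag{7}$$

*Step 2: expanding the tensor power.* For $J\subseteq[n]$, let $\mathbf W_J$ have factors $E$ on $J$ and $I$ elsewhere, so that $\mathbf W=\sum_J\mathbf W_J$. Let $\Sigma_J$ be the sum $\Sigma$ with $\mathbf W$ replaced by $\mathbf W_J$ in the numerator only. The triangle inequality in $\ell_\alpha$, followed by the one in weighted $\ell_\beta$, gives
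$$\Sigma^{1/\beta}\le\sum_J\Sigma_J^{1/\beta}. \tag{8}$$

Fix $J$ and $\mathbf y_J$. For $z\in\mathcal Z^{J^c}$, put
$$w_z=\big\|v(z,\cdot)\circ(E^{\otimes J})^{\mathbf y_J}\big\|_\alpha .$$
The norm in the numerator of $\Sigma_J$ equals $w_z$ at $\mathbf y=(z,\mathbf y_J)$. It vanishes if $\mathbf y_{J^c}$ contains $\perp$. Since $W\ge\Gamma$, $W\ge E$ and $\|\cdot\|_1\ge\|\cdot\|_\alpha$, we also have $(v\mathbf W)_{\mathbf y}\ge(\Gamma^{\otimes J^c}w)_z$.

Put $r=(\beta-b)/c$ and $\Xi=\big(N\Theta(1+m\lambda^{-r})\big)^c$. Hölder's inequality with exponents $\alpha/b$ and $1/c$, followed by Lemma 3, gives
$$\sum_{z:\,w_z>0}w_z^b\Big(\frac{w_z}{(\Gamma^{\otimes J^c}w)_z}\Big)^{\beta-b}\le\|w\|_\alpha^b\ \Xi^{\,n-|J|}.$$
Moreover, $\|w\|_\alpha\le\prod_{j\in J}\max_xE_{x,y_j}$. Summing over $\mathbf y_J$ and using (6), we obtain $\Sigma_J\le\rho^{|J|}\Xi^{\,n-|J|}$.

*Step 3: choosing the parameters.* By (8), $\Sigma\le(\Xi^{1/\beta}+\rho^{1/\beta})^{n\beta}$. With (5), this yields
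$$a\beta R(C)\le(\beta-b)\log L+\log(\tau N^c)+c\log\Theta+m\lambda^{-r}+\beta(\rho N^{-c})^{1/\beta}.$$
Choose $\lambda$ so that $m\lambda^{-r}\le\xi/2$. The last term is at most $\xi/2$ once $N^c\ge\rho(2\beta/\xi)^\beta$. Both choices can be polynomial in $m/\xi$. This proves the upper bound in (4) for every $k>mN$.

### Lower bound

Let $\mathcal I$ be a nonempty independent set in $G^{\boxtimes\ell}$, and put $T=\mathcal I\times[N]^\ell\subseteq\mathcal Z^\ell$. The restriction of $\Gamma^{\otimes\ell}$ to $T$ is the identity matrix. Indeed, two distinct elements of $T$ have a coordinate with either distinct nonadjacent vertices, or equal vertices and different indices. Hence
$$\nu:=\max_{\mathbf y\in T}\sum_{\mathbf x\in T}\prod_{i=1}^{\ell}(\Gamma_{x_i,y_i}+\zeta)\ge1$$
equals $1$ if $b=1$, and tends to $1$ as $k\to\infty$ if $b>1$.

Use $n=j\ell+n'$ records. If $b=1$, take $n'=0$. If $b>1$, let $n'\ge0$ be the largest integer with
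$$L^{n'}\le(mN)^{j\ell}\,|T|^{-j/\alpha}. \tag{9}$$
Fix an idle input $x_0$. Let $w$ be constant on $T^j\times\{x_0\}^{n'}$ and zero elsewhere, with $\|w\|_\alpha=1$. Let $S$ be the set of all idle strings, so that $|S|=(k-mN)^n$.

Put $\varphi=|T|^{-j/\alpha}\eta^{j\ell}$. For each $\mathbf y\in T^j\times\{\perp\}^{n'}$,
$$\|w\circ(C^{\otimes n})^{\mathbf y}\|_\alpha\ge2^{-n'}\varphi,\qquad(wC^{\otimes n})_{\mathbf y}\le\nu^j\varphi,\qquad|S|^aq(\mathbf y)\le L^n(\eta\zeta)^{j\ell}\le\varphi .$$
The last inequality is (9) when $b>1$, and is trivial when $b=1$. Lemma 1 now gives
$$e^{a\beta K(C^{\otimes n})}\ge2^{1-2\beta-\beta n'}\,\nu^{-j(\beta-1)}\,|S|^{a(\beta-1)}\,|T|^j\varphi .$$

For $b>1$, the maximality of $n'$ implies $\zeta^{j\ell}\ge L^{-n-1}|T|^{-j/\alpha}$. Since $a-s/\alpha=c$, it follows that
$$|T|^j\varphi\ge\tau^{j\ell}\,|T|^{jc}\,L^{-s(n+1)}.$$
For $b=1$, this holds with equality.

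As $j\to\infty$, the fraction $n'/n$ tends to a limit $\chi\le\log(mN)/\log L$. We conclude that
$$\begin{aligned}a\beta R(C)\ge{}&(\beta-b)\log L-a(\beta-1)\log\frac k{k-mN}-\beta\chi\log2\\&+(1-\chi)\Big[\log(\tau N^c)+\frac c\ell\log|\mathcal I|-\frac{\beta-1}\ell\log\nu\Big].\end{aligned}$$

If $b>1$, choose $\ell$ and $\mathcal I$ with $\ell^{-1}\log|\mathcal I|\ge\log\Theta-\xi/2$. As $k\to\infty$, we have $\chi\to0$ and $\nu\to1$. The lower bound in (4) therefore holds for all large $k$.

If $b=1$, then $\chi=0$ and $\nu=1$, so we may take the supremum over $\ell$ and $\mathcal I$ with $k$ fixed. The only remaining error is $a(\beta-1)\log\frac k{k-mN}$, which is at most $\xi$ for $k\ge mN(1+\beta/\xi)$. This also proves the polynomial bound on $k$. ∎
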